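# Constrained Heterogeneous $k$-Facility Location Games with Private Locations and Preferences: Exact Deterministic Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms without money that place $k\ge2$ heterogeneous facilities on a multiset of alternative locations on the real line. Each of $n\ge2$ agents pays her distance to the farthest facility she wants. Both her location and the set of facilities she wants are private.

Let $q=\min\{n,k\}$. In the worst case over multisets, the best approximation ratio of a deterministic strategyproof mechanism is exactly $(n-q+2)2^{q-1}-1$ for the sum cost and exactly $2^q-1$ for the maximum cost. Group strategyproof mechanisms attain both values. The lower bounds assume no anonymity, nonbossiness or Pareto optimality, but they do use the privacy of preferences.

We also characterize the multisets that admit a sum cost ratio independent of $n$. If every position other than the two extreme ones can hold all $k$ facilities, a strategyproof mechanism based on nested cuts is 3-approximate for all $n$ and $k$. On every other multiset, every deterministic strategyproof mechanism has ratio at least $\lfloor n/k\rfloor$.

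**Keywords:** Mechanism design · Facility location · Strategyproof · Constrained · Private preferences

## 1 Introduction

A planner has to build several different facilities for agents living on a line. Only finitely many locations are available, and each has room for a limited number of facilities. An agent uses some of the facilities, and under the Max-variant her cost is her distance to the farthest of them. Zhao, Liu, Fang and Nong [1] introduced this model, describing the limits by a multiset of alternative locations. They studied two facilities and assumed that the planner knows which facilities each agent uses.

In practice the planner usually has to ask, and limited room then invites a new kind of lie. A resident who wants a clinic nearby may claim to need a depot, only to move the depot off the plot she has in mind for the clinic. Zhao et al. proposed extending their model beyond two facilities. Lotfi and Voudouris [2] proposed studying it when locations and preferences are both private.

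We treat these two questions together, for deterministic mechanisms, in two settings. In the *general setting* the multiset is arbitrary. In the *ample setting* only the leftmost and rightmost positions may have room for fewer than all the facilities.

### 1.1 Our Contribution

The table gives the best approximation ratios of deterministic strategyproof mechanisms with private locations and preferences. Here $n,k\ge2$ and $q=\min\{n,k\}$.

| Multisets | Sum cost | Maximum cost |
|---|---|---|
| All (worst case) | exactly $(n-q+2)2^{q-1}-1$ | exactly $2^q-1$ |
| Ample (worst case) | at most 3, tight for $n=2$ | at most 3, tight for $n=2$ |
| Any fixed non-ample one, $k$ fixed | $\Theta(n)$ | at most $2^q-1$ |

In Section 2, we define the model.

In Section 3, we prove the first row, which is the main result. Serial dictatorship turns out to be exactly optimal for the sum cost. With its last step modified, it is exactly optimal for the maximum cost. The difficulty is that a general mechanism need not be sequential or efficient. We use a few remote alternatives to identify a decisive agent, and then show that her power extends to the alternatives that matter. Repeating this forces any mechanism into a cascade of doubling costs.

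In Section 4, we prove the rest of the table. On an ample multiset, a mechanism that solves one cut problem per gap between positions is 3-approximate for the sum cost. This matches the best ratio for a single facility, although there are now arbitrarily many facilities and the preferences are private. One interior position with too little room makes the ratio linear in $n$.

In Section 5, we return to public preferences and obtain a sum cost ratio of at most $4^k$ on every multiset. The factor $n$ in Section 3 is therefore caused by private preferences.

### 1.2 Related Work

Procaccia and Tennenholtz [3] initiated approximate mechanism design without money, building on Moulin's characterization for single peaked preferences [4]. For one facility with alternative locations, the best deterministic ratio is 3 for the sum cost [5] and for the maximum cost [6]. Serafino and Ventre [7] studied heterogeneous facilities under the Sum-variant, where an agent pays her total distance. Chen et al. [8] studied the Max-variant for two facilities with public locations, private preferences and no limit on co-location.

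For two constrained facilities with public optional preferences, Zhao et al. [1] obtained ratios $2n+1$ and 9 for the sum cost and the maximum cost. Lotfi and Voudouris [2] improved these to 11 and 5. For the Sum-variant with two facilities and public preferences, the optimal deterministic ratios are 7 and 3 on the line [9,10], and $2n-1$ and 5 in general metric spaces [10]. For $k=2$, our ratios are $2n-1$ and 3.

The model contains metric matching, as the case where each facility is publicly wanted by one agent who wants nothing else. There, serial dictatorship has ratio $2^n-1$ [11,12]. Our doubling instance is adapted from the one used for that bound. Charikar et al. [13] recently extended the bound to all deterministic truthful mechanisms that use only rankings and are Pareto optimal. We need neither restriction. We do use private preferences, so our result does not settle the matching problem.

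Dictatorship results for several public goods under constraints are known for rich separable domains [14]. Our agents have only distance costs on a line, and the approximation guarantee does not prescribe the outcome once agents compete for a location. Lemma 1 below is a form of the generalized median property [4], proved with option sets [15]. A two-agent version is applied to a contested middle location in [10]. Lemma 3 uses the classical device of a minimal decisive coalition.

Mechanism 3 combines three known ideas. These are the decomposition of location problems on a line into cuts [16], the monotonicity of submodular minimizers [17], and the truthfulness of approval voting under dichotomous preferences [18].

## 2 Model

Let $N=\{1,\dots,n\}$ be the agents and $\mathcal F=\{F_1,\dots,F_k\}$ the facilities. Throughout, $n,k\ge2$ and $q=\min\{n,k\}$. Agent $i$ has a private *type* $(x_i,p_i)$, where $x_i\in\mathbb R$ and $\emptyset\ne p_i\subseteq\mathcal F$. She *wants* the facilities in $p_i$. We abbreviate $(x,\{F\})$ to $(x,F)$.

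Let $A$ be a public finite multiset of reals with $|A|\ge k$. Its elements are *alternatives*, and its distinct values are *positions*. A *solution* $\mathbf y=(y_F)_{F\in\mathcal F}$ places the facilities on distinct alternatives. Thus a position holds at most as many facilities as its multiplicity.

**Individual and Social Objectives.** The cost of agent $i$ is
$$c_i(\mathbf y)=\max_{F\in p_i}|x_i-y_F|.$$
The sum cost is $sc(\mathbf y)=\sum_i c_i(\mathbf y)$ and the maximum cost is $mc(\mathbf y)=\max_i c_i(\mathbf y)$. We write $OPT$ for the optimal value of the objective under discussion.

**Definition 1.** A *deterministic mechanism* maps $A$ and a profile of reported types to a solution.

**Definition 2.** A mechanism is *strategyproof* if no agent can strictly lower her cost by reporting another type, whatever the others report.

**Definition 3.** A mechanism is *group strategyproof* if no nonempty coalition has a joint misreport that strictly lowers the cost of all its members, whatever the others report.

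**Definition 4.** The *approximation ratio on $A$* is the least $\rho\ge1$ such that the objective value of the output is at most $\rho\cdot OPT$ at every profile. It is infinite if there is no such $\rho$. The *approximation ratio* is the supremum of these values over all $A$.

**Notations.** Fix $A$. Freezing the reports of some agents in a strategyproof mechanism gives a strategyproof *residual mechanism* for the other agents. The *range* of a facility $F$ is the set of positions it takes over all profiles. Given the reports outside a coalition $S$, the *option set* of $S$ for $F$ is the set of positions $F$ takes as the reports of $S$ vary. A *triple* $(u,v,w)$ consists of three consecutive positions $u<v<w$ of $A$.

## 3 General Setting

We first describe the power of coalitions in an arbitrary strategyproof mechanism. The first three lemmas also apply to residual mechanisms. The proofs are in the appendix.

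Let $r<r'$ be consecutive points of the range of $F$, with midpoint $\theta$.

- A coalition $S$ *lifts $F$ to $r'$* if $y_F\ge r'$ whenever every member of $S$ reports some $(x,F)$ with $x>\theta$.
- It *lowers $F$ to $r$* if $y_F\le r$ whenever every member reports some $(x,F)$ with $x<\theta$.

In both cases the reports outside $S$ are arbitrary.

**Lemma 1.** *For a strategyproof mechanism, the following statements and their mirror images hold.*

1. *Suppose that at some profile $y_F\ge r'$ and every agent outside $S$ reports some $(x,F)$ with $x<\theta$. Then $S$ lifts $F$ to $r'$.*
2. *If $S$ lifts $F$ to $r'$, then it lifts $F$ to every smaller point of the range other than the minimum.*

We say that $S$ *controls* $F$ at a triple $(u,v,w)$ if all three positions are in the range of $F$, and $S$ both lifts $F$ to $w$ and lowers $F$ to $u$. By Lemma 1(2), such a coalition obtains $y_F=v$ by reporting $(v,F)$.

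The next lemma shows how limited room creates control. A coalition that can keep a facility off one position, while leaving it both neighboring positions, can steer that facility.

**Lemma 2.** *Split the agents of a strategyproof mechanism into nonempty sets $S$ and $T$. Let $(u,v,w)$ be a triple with $v$ in the range of $F$. Suppose that, for some reports of $S$, the option set of $T$ for $F$ contains $u$ and $w$ but not $v$. Then $S$ controls $F$ at $(u,v,w)$.*

**Lemma 3.** *Consider a strategyproof mechanism, two distinct facilities $F,G$, and a triple $(u,v,w)$ in which $v$ has multiplicity one. Assume the following.*

*(U) Let $z\ne z'$ belong to $\{u,v,w\}$. Whenever each agent reports $(z,F)$ or $(z',G)$, every agent has cost zero.*

*Then some single agent controls both $F$ and $G$ at $(u,v,w)$.*

We now build the hard instance. Fix $\rho\ge1$, $\lambda\in(1,2)$ and $\eta\in\{0,1\}$. Define
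$$a_0=0,\qquad b_1=1,\qquad a_t=\lambda b_t,\qquad b_{t+1}=a_t+\eta\qquad(1\le t<q).$$
Let $M=b_q+\rho+1$ and
$$A^\star=\{a_0,\dots,a_{q-1}\}\cup\{M,2M,\dots,(k+1)M\}.$$
An agent at $b_t$ is served cheaply by $a_{t-1}$, but she prefers $a_t$ to $a_0$.

**Lemma 4.** *Suppose a strategyproof mechanism has ratio at most $\rho$ on $A^\star$, for the sum cost if $\eta=0$ and for the maximum cost if $\eta=1$. Then there are distinct facilities $G_1,\dots,G_q$ and a profile with these properties:*

1. *One agent has type $(b_t,G_t)$ for each $t<q$, and the other $n-q+1$ agents have type $(b_q,G_q)$.*
2. *$OPT\le1$.*
3. *The mechanism places $G_q$ at $0$, and places $G_1,\dots,G_{q-1}$ on $a_1,\dots,a_{q-1}$ in some order.*

The idea is that (U) continues to hold at $(M,2M,3M)$ after some reports near the origin are frozen. Lemma 3 then supplies a decisive agent. By Lemma 1(2), she can keep a suitable facility away from $0$. After $q-1$ rounds, the only facility left to occupy $0$ is the one wanted by the farthest agents.

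### 3.1 Sum Cost

**Theorem 1.** *With private locations and preferences, every deterministic strategyproof mechanism has sum cost approximation ratio at least $(n-q+2)2^{q-1}-1$.*

*Mechanism 1.* Process the agents in the order $1,\dots,n$. On agent $i$'s turn, take the unplaced facilities in $p_i$ one at a time, and put each on a free alternative nearest to $x_i$. At the end, place any remaining facilities on free alternatives. All choices and ties are resolved by a fixed rule.

Call an agent *active* if she places at least one facility. Let $i_1,\dots,i_r$ be the active agents in order, so $r\le q$. Fix any solution $\mathbf y^\star$ and define
$$\gamma_t=c_{i_t}(\mathbf y^\star),\qquad \Delta_0=0,\qquad \delta_t=\Delta_{t-1}+2\gamma_t,\qquad \Delta_t=\Delta_{t-1}+\delta_t .$$
The next lemma charges each active agent only once, however many facilities she places.

**Lemma 5.**

1. *After $t\ge0$ active turns, the unplaced facilities $F$ can be assigned distinct free alternatives $e_t(F)$ with $|e_t(F)-y^\star_F|\le\Delta_t$. If each of those turns placed one facility, the sum of these distances is at most $\Delta_t$.*
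2. *Every facility $F$ placed by $i_t$ satisfies $|y_F-x_{i_t}|\le\gamma_t+\Delta_{t-1}$ and $|y_F-y^\star_F|\le\delta_t$.*

**Theorem 2.** *Mechanism 1 is group strategyproof, and its sum cost approximation ratio is exactly $(n-q+2)2^{q-1}-1$.*

The upper bound uses only the triangle inequality. Hence the same value is optimal over general metric spaces.

### 3.2 Maximum Cost

**Theorem 3.** *With private locations and preferences, every deterministic strategyproof mechanism has maximum cost approximation ratio at least $2^q-1$.*

To match this bound we treat the last facility separately. When only one facility remains, nothing else competes with it for room, so all the agents who want it can be consulted.

*Mechanism 2.* Run Mechanism 1, but interrupt it if $k-1$ agents have been active and a facility $G$ is still unplaced. In that case let $v$ be the position chosen by the last active agent.

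- If no agent reports wanting $G$, set $\pi=v$.
- Otherwise let $\mathrm{lt}$ and $\mathrm{rt}$ be the extreme reported locations of the agents who do, and let $\pi$ be the point of $[\mathrm{lt},\mathrm{rt}]$ nearest to $v$.

Place $G$ on a free alternative nearest to $\pi$, breaking ties to the left.

**Theorem 4.** *Mechanism 2 is group strategyproof, and its maximum cost approximation ratio is exactly $2^q-1$.*

The proofs of Theorems 1 and 3 use only agents who want one facility. These lower bounds therefore also hold when an agent pays the sum or the minimum of her distances.

## 4 Ample Setting

Let $s_1<\dots<s_m$ be the positions of $A$, with multiplicities $\mu_1,\dots,\mu_m$. Call $A$ *ample* if $\mu_j\ge k$ whenever $1<j<m$. The known lower bound for one facility [5,6], also used in [1], carries over to ample multisets.

**Proposition 1.** *Let $n=2$, and let $A$ consist of $k$ copies each of $-1$ and $1$. Under either objective, every deterministic strategyproof mechanism has ratio at least 3 on $A$.*

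### 4.1 Sum Cost

We first show that ampleness is necessary for a ratio independent of $n$, whatever the distances between the positions.

**Theorem 5.** *Suppose a position of $A$ other than $s_1$ and $s_m$ has multiplicity $\mu<k$. With private locations and preferences, every deterministic strategyproof mechanism has sum cost ratio at least $\lfloor n/(\mu+1)\rfloor\ge\lfloor n/k\rfloor$ on $A$.*

Now let $A$ be ample. For each *gap* $[s_e,s_{e+1}]$, we choose the set $L\subseteq\mathcal F$ of facilities that go to its left. The set $L$ is *admissible at $e$* if
$$|L|\le\mu_1+\dots+\mu_e\qquad\text{and}\qquad k-|L|\le\mu_{e+1}+\dots+\mu_m .$$
Let $z_i$ be the position nearest to $x_i$, with ties broken to the left. We say $L$ *separates* agent $i$ at $e$ if either

- $z_i\le s_e$ and $p_i\not\subseteq L$, or
- $z_i>s_e$ and $p_i\cap L\ne\emptyset$.

Let $\varphi_e(L)$ be the number of separated agents, and put
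$$\psi_e(L)=\varphi_e(L)+\sum_{F_j\in L}2^{-j}.$$
The added sum is less than 1 and differs between distinct sets. So $\psi_e$ has a unique admissible minimizer, and this set also minimizes $\varphi_e$ among admissible sets.

*Mechanism 3.* For $1\le e<m$, let $L_e$ be the admissible minimizer of $\psi_e$. Set $L_0=\emptyset$ and $L_m=\mathcal F$. For $1\le e\le m$, place the facilities of $L_e\setminus L_{e-1}$ at $s_e$.

**Lemma 6.** *If $A$ is ample, then $L_1\subseteq\dots\subseteq L_{m-1}$, and Mechanism 3 outputs a solution.*

**Theorem 6.** *On every ample multiset, Mechanism 3 is strategyproof and has sum cost ratio at most 3.*

Theorems 2, 5 and 6 give the following dichotomy.

**Corollary 1.** *Fix $k$ and $A$, and let locations and preferences be private. The best sum cost ratio of a deterministic strategyproof mechanism on $A$ is at most 3 for all $n$ if $A$ is ample, and is $\Theta(n)$ otherwise.*

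### 4.2 Maximum Cost

For this objective, ampleness already prevents the cascade in serial dictatorship.

**Theorem 7.** *On every ample multiset, Mechanism 1 has maximum cost ratio at most 3.*

## 5 Public Preferences

In this section only, the sets $p_i$ are public, as in [1,2], and agents can misreport only locations. All the upper bounds above still apply. In addition, the planner can now give priority to large groups.

*Mechanism 4.* Group the agents into classes with equal $p_i$. Order the classes by nonincreasing size, with fixed tie-breaking. Run Mechanism 1 on the left median agents of the classes, in this order.

**Theorem 8.** *With public preferences, Mechanism 4 is group strategyproof and has sum cost approximation ratio at most $4^k$.*

## 6 Conclusion

For private locations and preferences, we determined the best deterministic ratio under both objectives for all $n,k\ge2$. We also showed that a multiset admits a sum cost ratio independent of $n$ exactly when it is ample, in which case ratio 3 is achievable.

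Three questions remain. First, is exponential dependence on $k$ necessary when preferences are public? Our lower bounds do not apply there, and the question includes deterministic truthful metric matching on the line. Second, how much does randomization help when both parts of the type are private? Third, is there a group strategyproof mechanism with constant sum cost ratio on ample multisets?

## References

1. Zhao, Q., Liu, W., Fang, Q., Nong, Q.: Constrained heterogeneous two-facility location games with max-variant cost. arXiv (2022). Extended version: J. Comb. Optim. 45(3), 90 (2023)
2. Lotfi, M., Voudouris, A.A.: On truthful constrained heterogeneous facility location with max-variant cost. arXiv:2309.05379 (2023)
3. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Trans. Econ. Comput. 1(4), 18 (2013)
4. Moulin, H.: On strategy-proofness and single peakedness. Public Choice 35 (1980)
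5. Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: EC (2016)
6. Tang, Z., Wang, C., Zhang, M., Zhao, Y.: Mechanism design for facility location games with candidate locations. In: COCOA (2020)
7. Serafino, P., Ventre, C.: Heterogeneous facility location without money. Theor. Comput. Sci. 636 (2016)
8. Chen, Z., Fong, K.C.K., Li, M., Wang, K., Yuan, H., Zhang, Y.: Facility location games with optional preference. Theor. Comput. Sci. 847 (2020)
9. Kanellopoulos, P., Voudouris, A.A., Zhang, R.: Truthful two-facility location with candidate locations. arXiv:2305.07525 (2023)
10. Kanellopoulos, P., Voudouris, A.A.: Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006 (2026)
11. Kalyanasundaram, B., Pruhs, K.: Online weighted matching. J. Algorithms 14 (1993)
12. Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S.K.S., Hansen, K.A., Tan, Z.: Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. arXiv:1602.08023 (2016)
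13. Charikar, M., Haqi, A., Hastings, J., Huang, Y., Ramakrishnan, P.: Sublinear metric distortion for matching. arXiv:2611.05777 (2026)
14. Reffgen, A., Svensson, L.-G.: Strategy-proof voting for multiple public goods. Theor. Econ. 7 (2012)
15. Barberà, S., Peleg, B.: Strategy-proof voting schemes with continuous preferences. Soc. Choice Welf. 7 (1990)
16. Picard, J.-C., Ratliff, H.D.: A cut approach to the rectilinear distance facility location problem. Oper. Res. 26 (1978)
17. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. 26 (1978)
18. Brams, S.J., Fishburn, P.C.: Approval voting. Am. Polit. Sci. Rev. 72 (1978)

## A Missing Proofs

### A.1 Proof of Lemma 1

Let $R$ be the range of $F$. We begin with two claims. The first is also used in later proofs.

**Claim 1.** *If all members of a nonempty coalition report $(x,F)$, then $F$ is placed at a point of their option set nearest to $x$.*

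Start from reports of the coalition that give such a point. Change the reports to $(x,F)$ one at a time. By strategyproofness, $|y_F-x|$ never increases. This proves the claim.

**Claim 2.** *Let $I$ be a nonempty coalition, and suppose every agent outside $I$ reports wanting only $F$. Then the option set $O$ of $I$ contains every point of $R$ that lies between two points of $O$.*

We use downward induction on $|I|$. If $I$ contains all the agents, then $O=R$. Otherwise choose $j\notin I$, with report $(x_j,F)$. Let $O'\supseteq O$ be the option set of $I\cup\{j\}$.

Suppose $\alpha<\beta$ are consecutive points of $O$ and $R$ meets $(\alpha,\beta)$. By induction, $O'$ also meets $(\alpha,\beta)$. By symmetry assume $x_j\le(\alpha+\beta)/2$.

Let $I$ report $(x,F)$ with $x$ slightly larger than $(\alpha+\beta)/2$. By Claim 1, $y_F=\beta$. If $j$ also reports $(x,F)$, then $F$ goes to a point of $O'$ nearest to $x$. For $x$ close enough to the midpoint, that point lies in $(\alpha,\beta)$. It is then strictly closer to $x_j$ than $\beta$ is, contradicting strategyproofness. This proves the claim.

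*Part 1.* In the given profile, replace the reports of $S$ by $(\max R,F)$. By Claim 1, we still have $y_F\ge r'$. Now every agent reports wanting only $F$.

At any such profile, consider one agent who changes her location while staying strictly on the same side of $\theta$. If her option set lies on one side of $\theta$, the facility cannot change sides. Otherwise her option set contains $r$ and $r'$ by Claim 2, and by Claim 1 the facility is on her side both before and after the change. In either case $F$ stays on the same side of $\theta$.

We may therefore move the members of $S$ to any prescribed locations right of $\theta$, and all other agents to $\min R$, keeping $y_F\ge r'$. If there are agents outside $S$, Claim 1 shows that $y_F$ is now the smallest point of their option set. So $y_F\ge r'$ whatever they report.

*Part 2.* Let $S$ report $(r',F)$ and everyone else report $(\min R,F)$. Then $y_F\ge r'$. This profile satisfies the hypothesis of Part 1 for every point of $R$ in $(\min R,r']$. ∎

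### A.2 Proof of Lemma 2

Fix the given reports of $S$. The option set of $T$ contains $u$ and $w$ and nothing between them. Let $T$ report $(x,F)$ with
$$\frac{u+w}{2}<x<\frac{v+w}{2}.$$
By Claim 1, $y_F=w$. The points $v,w$ are consecutive in the range of $F$, and every member of $T$ lies left of their midpoint. By Lemma 1(1), $S$ lifts $F$ to $w$. The mirror argument shows that $S$ lowers $F$ to $u$. ∎

### A.3 Proof of Lemma 3

By (U), the ranges of $F$ and $G$ both contain $u,v,w$. Call a nonempty coalition *strong* if it controls both facilities at $(u,v,w)$. The set of all agents is strong by Lemma 1(1).

*Step 1: in every partition into nonempty sets $S,T$, one of the two sets is strong.*

Let $S$ report $(v,F)$ and $T$ report $(v,G)$. Since $v$ has multiplicity one, some facility of the two is not at $v$. By symmetry, say it is $G$. By Claim 1, the option set of $T$ for $G$ omits $v$. By (U), it contains $u$ and $w$. So $S$ controls $G$ by Lemma 2.

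Now let $S$ report $(v,G)$. Then $G$ occupies $v$ whatever $T$ reports. Hence the option set of $T$ for $F$ omits $v$, and by (U) it contains $u$ and $w$. So $S$ also controls $F$.

*Step 2: a minimal strong coalition $X$ has one member.*

Suppose instead that $X$ splits into nonempty sets $X_1,X_2$. Let $Y$ be the possibly empty set of agents outside $X$. Freeze their reports at $(v,G)$, and let $g$ be the residual mechanism on $X$. Since $X$ is strong, $v$ is in the range of $F$ under $g$.

By minimality $X_1$ is not strong, so $X_2\cup Y$ is strong by Step 1. Thus, when $X_2$ reports $(v,G)$, facility $G$ occupies $v$. The option set of $X_1$ for $F$ then omits $v$, and by (U) it contains $u$ and $w$. By Lemma 2, $X_2$ controls $F$ under $g$. By symmetry, so does $X_1$.

If $X_1$ reports $(u,F)$ and $X_2$ reports $(w,F)$, we get both $y_F\le u$ and $y_F\ge w$, a contradiction. ∎

### A.4 Proof of Lemma 4

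Both sequences $(a_t)$ and $(b_t)$ are increasing, and $a_t/2<b_t$. For $t=0,\dots,q-1$, we construct distinct agents $d_1,\dots,d_t$ and distinct facilities $G_1,\dots,G_t$ with this property:

$(P_t)$ If $d_s$ reports $(b_s,G_s)$ for every $s\le t$, then none of $G_1,\dots,G_t$ is placed at $0$, whatever the other agents report.

Property $(P_0)$ is vacuous. Assume $(P_t)$, freeze these $t$ reports, and let $g$ be the residual mechanism.

*Completions.* Extend $G_1,\dots,G_t$ to any list of $q$ distinct facilities. For each $s$ with $t<s<q$, give one remaining agent the type $(b_s,G_s)$. Give the other $n-q+1$ agents the type $(b_q,G_q)$. Call such a profile a *completion*.

Placing every $G_s$ at $a_{s-1}$ costs 1 for the single agent at $b_1$, and $\eta$ for everyone else. So $OPT\le1$ under the relevant objective, and every agent has cost at most $\rho$ under the mechanism. Since $M-b_q>\rho$, the facilities $G_1,\dots,G_q$ occupy exactly the alternatives $a_0,\dots,a_{q-1}$.

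*Inductive step.* Suppose $t\le q-2$. In a completion, the $t+1$ alternatives $a_1,\dots,a_{t+1}$ are all occupied. One of them holds a facility $F\notin\{G_1,\dots,G_t\}$. Hence the range of $F$ under $g$ meets $(0,a_{t+1}]$. Since $t+2\le k$, there is another facility $G\notin\{G_1,\dots,G_t,F\}$.

We check (U) for $g$, the facilities $F,G$ and the triple $(M,2M,3M)$. At a profile of the form in (U), place each $G_s$ with $s\le t$ at $a_{s-1}$, and place $F$ and $G$ where they are requested. This shows $OPT\le1$, so every agent has cost at most $\rho$. Each point of the triple is farther than $\rho$ from every other alternative. Thus every agent of $g$ has cost zero, and (U) holds.

By Lemma 3, some agent $d$ of $g$ lifts $F$ to $3M$. Set $d_{t+1}=d$ and $G_{t+1}=F$.

If $0$ is not in the range of $F$ under $g$, then $(P_{t+1})$ is immediate. Otherwise $0$ is the minimum of that range, and its successor $r'$ satisfies $r'\le a_{t+1}$. By Lemma 1(2), $d$ lifts $F$ to $r'$. Since
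$$b_{t+1}>a_{t+1}/2\ge r'/2,$$
her report $(b_{t+1},F)$ guarantees $y_F\ge r'>0$. This proves $(P_{t+1})$.

Finally, take a completion for $t=q-1$. One of $G_1,\dots,G_q$ occupies $0$, and by $(P_{q-1})$ it must be $G_q$. ∎

### A.5 Proof of Theorem 1

Suppose the ratio $\rho$ is finite. Apply Lemma 4 with $\eta=0$ and any $\lambda\in(1,2)$. Then $b_t=\lambda^{t-1}$ and $a_t=\lambda^t$ for $t\ge1$. At the resulting profile,
$$\rho\ \ge\ sc(\mathbf y)\ \ge\ (n-q+1)b_q+\sum_{t=1}^{q-1}a_t-\sum_{t=1}^{q-1}b_t\ =\ (n-q+2)\lambda^{q-1}-1 .$$
Letting $\lambda\to2$ proves the theorem. ∎

### A.6 Proof of Lemma 5

We use induction on $t$. Part 1 holds for $t=0$ with $e_0(F)=y^\star_F$.

Assume Part 1 for $t-1$. For every unplaced facility $F$ wanted by $i_t$, the free alternative $e_{t-1}(F)$ is within $\gamma_t+\Delta_{t-1}$ of $x_{i_t}$. These alternatives are distinct, so there is room within that distance for all the facilities she places. Since also $|x_{i_t}-y^\star_F|\le\gamma_t$, Part 2 follows for $t$.

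Now assume Part 2 for the first $t$ active turns. For each unplaced facility $F$, start a walk at the alternative $y^\star_F$. Whenever the current alternative holds a placed facility $H$, step to the alternative $y^\star_H$.

Because $\mathbf y^\star$ uses distinct alternatives, no alternative is entered by two different steps, and no starting alternative is ever entered. The walks are therefore simple and pairwise disjoint. They end at distinct free alternatives, which we take as $e_t(F)$.

Say that the step from $y_H$ to $y^\star_H$ belongs to the agent who placed $H$. Every step belonging to $i_s$ starts within $\gamma_s+\Delta_{s-1}$ of $x_{i_s}$ and ends within $\gamma_s$ of it. So the start of any such step is within $\delta_s$ of the end of any such step.

Shorten a walk by jumping from the start of its first step to the end of the last step that belongs to the same agent. Repeat from there. Each agent is used at most once, so
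$$|e_t(F)-y^\star_F|\le\delta_1+\dots+\delta_t=\Delta_t .$$
If every active agent placed one facility, each owns just one step. That step lies on at most one walk, which gives the bound on the sum. ∎

### A.7 Proof of Theorem 2

**Group strategyproofness.** Consider the earliest member of a coalition. The placements before her turn do not depend on the coalition's reports. Given those placements, truthful reporting puts her remaining facilities on the nearest free alternatives. This is the least cost she can have, so she does not gain.

**Approximation ratio.** Let $\mathbf y^\star$ be optimal, so that $\sum_t\gamma_t\le OPT$. The recursion gives
$$\Delta_t=\sum_{s\le t}2^{t-s+1}\gamma_s,\qquad \delta_t\le\max\{2,2^{t-1}\}\sum_{s\le t}\gamma_s. \tag{1}$$
Also $\delta_{t+1}\ge\Delta_t\ge\delta_t$.

By Lemma 5(2), agent $i_t$ is within $\gamma_t+\Delta_{t-1}$ of each facility she places. She is within $\gamma_t+\delta_s\le\gamma_t+\Delta_{t-1}$ of each wanted facility placed by $i_s$ with $s<t$. An inactive agent $i$ pays at most $c_i(\mathbf y^\star)+\delta_r$. Hence
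$$sc(\mathbf y)\le OPT+\sum_{t=1}^{r-1}\Delta_t+(n-r)\delta_r\le\Bigl(2^r-1+(n-r)\max\{2,2^{r-1}\}\Bigr)OPT .$$
For $r\ge2$ the factor equals $(n-r+2)2^{r-1}-1$, which is nondecreasing in $r$ for $r\le n$. For $r=1$ it equals $2n-1$, the same as for $r=2$. Since $r\le q$, the upper bound follows. Theorem 1 gives equality. ∎

### A.8 Proof of Theorem 3

Suppose the ratio $\rho$ is finite. Apply Lemma 4 with $\eta=1$. An agent at $b_q$ wants the facility at $0$, so
$$\rho\ge b_q=1+\lambda+\dots+\lambda^{q-1}.$$
Letting $\lambda\to2$ proves the theorem. ∎

### A.9 Proof of Theorem 4

**Group strategyproofness.** If the earliest member of a coalition gets her turn in the truthful run, the argument of A.7 applies.

Otherwise the interruption happens before any member's turn, so the coalition can affect only $G$. Suppose all members gain. Then they all want $G$, and their misreport changes $\pi$. By symmetry, say it changes to $\pi'<\pi$.

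Some member has true location $x\ge\pi$. Indeed, if $v<\pi$, then $\pi=\mathrm{lt}$ and every member qualifies. If $v\ge\pi$, then $\pi'<\pi$ requires that all agents who now report wanting $G$ report locations left of $\pi$. The agent at $\mathrm{rt}\ge\pi$ must then be a member.

The new position of $G$ is weakly left of the old one, and the old one is at least as near to $\pi$. The old one is therefore at least as near to $x$. This member does not gain, a contradiction.

**Approximation ratio.** Let $\mathbf y^\star$ be optimal and $D=OPT$. Since each $\gamma_t\le D$,
$$\Delta_t\le(2^{t+1}-2)D,\qquad \delta_t\le2^tD .$$
The serial phase has $r\le\min\{n,k-1\}$ active agents. As in A.7, agent $i_t$ pays at most
$$\gamma_t+\Delta_{t-1}\le(2^t-1)D\le(2^q-1)D.$$
If some agent is not active, then $r\le q-1$. Her distance to any wanted facility placed in the serial phase is at most
$$D+\delta_r\le(2^{q-1}+1)D\le(2^q-1)D.$$

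It remains to bound $|x-y_G|$ after an interruption, where $x$ is the location of an agent who wants $G$. She was not active, so $n\ge k$ and $q=k$. Every active agent placed exactly one facility. Let $H$ be the one placed by $i_{k-1}$, at $v$.

Write $e=e_{k-2}$, $\alpha=|e(G)-y^\star_G|$ and $\beta=|e(H)-y^\star_H|$. Lemma 5(1) gives
$$\alpha+\beta\le(2^{k-1}-2)D .$$
Both $x$ and $\pi$ are within $D$ of $y^\star_G$.

*Case 1: $H$ was not placed on $e(G)$.* Then $e(G)$ is still free, and
$$|x-y_G|\le|x-\pi|+|\pi-e(G)|\le3D+\alpha\le(2^{k-1}+1)D\le(2^k-1)D.$$

*Case 2: $H$ was placed on $e(G)$.* Then $v=e(G)$, and $e(H)$ is still free. Agent $i_{k-1}$ is within $D+\beta$ of $e(H)$ and at least as near to $v$. So $|v-e(H)|\le2D+2\beta$. The point $\pi$ lies between $x$ and $v$, and therefore
$$
\begin{aligned}
|x-y_G|&\le|x-\pi|+|\pi-e(H)|\le|x-v|+|v-e(H)|\\
&\le3D+\alpha+2\beta\le(2^k-1)D .
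\end{aligned}
$$

Theorem 3 gives equality. ∎

### A.10 Proof of Proposition 1

Let both agents want only $F_1$, and put them at $-\varepsilon$ and $\varepsilon$ for a small $\varepsilon>0$. By symmetry assume $F_1$ is placed at $1$. By strategyproofness, it stays there when the left agent changes her location.

Moving her to $-1$ gives sum cost ratio $(3-\varepsilon)/(1+\varepsilon)$. Moving her to $-2-\varepsilon$ gives maximum cost ratio $(3+\varepsilon)/(1+\varepsilon)$. Both tend to 3 as $\varepsilon\to0$. ∎

### A.11 Proof of Theorem 5

Let $(u,v,w)$ be a triple in which $v$ has multiplicity $\mu$. We may assume that $n\ge\mu+1$ and that the ratio on $A$ is finite. The mechanism then returns a solution of cost zero whenever one exists.

Split the agents into $\mu+1$ groups, each of size at least $\lfloor n/(\mu+1)\rfloor$. Let group $\ell$ report $(v,F_\ell)$. One of these facilities, say $F$, is not placed at $v$. Change the reports of the agents in the other groups to $(v,F)$, one at a time. At the end, $F$ is at $v$.

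So at some step there are a set $T$ containing the original group of $F$, and an agent $j\notin T$, with the following properties. When $T$ reports $(v,F)$ and everyone else keeps her original report, $F$ is not at $v$. When $j$ also reports $(v,F)$, it is.

Freeze the original reports outside $T\cup\{j\}$. In the residual mechanism, $v$ is in the range of $F$. Against the original report of $j$, the option set of $T$ omits $v$ by Claim 1. It contains $u$ and $w$, because a solution of cost zero exists when $T$ reports $(u,F)$ or $(w,F)$. Indeed, at most $\mu$ other facilities are requested at $v$. By Lemma 2, $j$ controls $F$ in the residual mechanism.

Now let $j$ have type $(u,F)$ and let $T$ have type $(w,F)$. Then $y_F\le u$, so the sum cost is at least $|T|(w-u)$. Placing $F$ at $w$ and the other requested facilities at $v$ costs $w-u$. The ratio is therefore at least $|T|\ge\lfloor n/(\mu+1)\rfloor$. ∎

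### A.12 Proof of Lemma 6

Let $1\le e<e'<m$. We claim that for all $L,L'\subseteq\mathcal F$,
$$\psi_e(L\cap L')+\psi_{e'}(L\cup L')\le\psi_e(L)+\psi_{e'}(L'). \tag{2}$$
The tie-breaking sums on the two sides are equal, so it suffices to compare the contributions of one agent $i$. Write $[\cdot]$ for an indicator.

- If $z_i\le s_e$, use $[p_i\not\subseteq L\cap L']+[p_i\not\subseteq L\cup L']\le[p_i\not\subseteq L]+[p_i\not\subseteq L']$.
- If $z_i>s_{e'}$, use the same inequality for the complements of $L$ and $L'$.
- If $s_e<z_i\le s_{e'}$, use $[p_i\cap L\cap L'\ne\emptyset]\le[p_i\cap L\ne\emptyset]$ and $[p_i\not\subseteq L\cup L']\le[p_i\not\subseteq L']$.

This proves (2).

By ampleness, $\mu_{e+1}\ge k$ and $\mu_{e'}\ge k$. Hence $L_e\cap L_{e'}$ is admissible at $e$, and $L_e\cup L_{e'}$ is admissible at $e'$. In particular, $\psi_{e'}(L_e\cup L_{e'})\ge\psi_{e'}(L_{e'})$. Inequality (2) now gives $\psi_e(L_e\cap L_{e'})\le\psi_e(L_e)$. Since the minimizer is unique, $L_e\subseteq L_{e'}$.

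So each facility receives exactly one position. The limits at $s_1$ and $s_m$ hold by admissibility, and the other limits hold by ampleness. ∎

### A.13 Proof of Theorem 6

For a solution $\mathbf y$, let $J_i(\mathbf y)$ be the smallest interval containing $z_i$ and all $y_F$ with $F\in p_i$. The set $\{F:y_F\le s_e\}$ is admissible at $e$. It separates agent $i$ exactly when the gap $[s_e,s_{e+1}]$ lies in $J_i(\mathbf y)$. Since $z_i$ is a position nearest to $x_i$, we also have
$$c_i(\mathbf y)=\max_{z\in J_i(\mathbf y)}|x_i-z|. \tag{3}$$

**Strategyproofness.** Suppose a misreport by agent $i$ changes the output from $\mathbf y$ to $\mathbf y'$, and the sets $L_e$ to $L'_e$. Fix a gap $e$. Let $\chi(L)$ and $\chi'(L)$ indicate whether $L$ separates her true type and her reported type, respectively. Put $h=\psi_e-\chi$, where $\psi_e$ is computed at the truthful profile. The function $h$ does not depend on her report.

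Suppose $\chi(L_e)=1$ and $\chi(L'_e)=0$. Then $L_e\ne L'_e$, and the optimality of the two sets gives
$$1+h(L_e)<h(L'_e)\le\chi'(L'_e)+h(L'_e)<\chi'(L_e)+h(L_e)\le1+h(L_e),$$
which is impossible.

Thus, for her true type, every gap in $J_i(\mathbf y)$ also lies in $J_i(\mathbf y')$. Both intervals contain $z_i$, so $J_i(\mathbf y)\subseteq J_i(\mathbf y')$. By (3), she does not gain.

**Approximation ratio.** Let $\mathbf y^\star$ be optimal. Each $L_e$ minimizes $\varphi_e$ among admissible sets, so
$$\sum_i|J_i(\mathbf y)|=\sum_{e=1}^{m-1}(s_{e+1}-s_e)\,\varphi_e(L_e)\le\sum_i|J_i(\mathbf y^\star)| .$$
By (3), $|J_i(\mathbf y^\star)|\le2c_i(\mathbf y^\star)$ and $|x_i-z_i|\le c_i(\mathbf y^\star)$. Therefore
$$sc(\mathbf y)\le\sum_i\bigl(|x_i-z_i|+|J_i(\mathbf y)|\bigr)\le3\,OPT.\qquad∎$$

### A.14 Proof of Theorem 7

Let $\mathbf y^\star$ be optimal and $D=OPT$. It suffices to show that $|y_F-y^\star_F|\le2D$ for every wanted facility $F$. Let $x$ be the location of the agent who places $F$. If $|x-y_F|\le|x-y^\star_F|$, the bound is immediate.

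Otherwise the position $y^\star_F$ was already full when $F$ was placed. By ampleness it is an extreme position, say $s_1$. At that moment $s_2$ still had a free copy: this follows from ampleness if $m\ge3$, and from $|A|\ge k$ if $m=2$. Hence $|x-s_1|<|x-y_F|\le|x-s_2|$. So $x<(s_1+s_2)/2$, and $y_F=s_2$.

Since $\mathbf y^\star$ puts $F$ at $s_1$, some facility $H$ placed earlier at $s_1$ has $y^\star_H\ge s_2$. The agent who placed $H$ chose $s_1$ while $s_2$ was available, so her location is at most $(s_1+s_2)/2$. Her cost under $\mathbf y^\star$ is then at least $(s_2-s_1)/2$. Thus $|y_F-y^\star_F|=s_2-s_1\le2D$. ∎

### A.15 Proof of Theorem 8

**Group strategyproofness.** Consider the first class that contains a member of the coalition. Earlier placements are unaffected, and the costs in this class are final after its turn. If its median is unchanged, its members do not gain.

Otherwise, by symmetry, say the median moves from $\pi$ to $\pi'<\pi$. Then some coalition member in the class has true location $x\ge\pi$. Let $W$ and $W'$ be the equally large sets of alternatives chosen on this turn in the truthful and the manipulated run.

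For $a\in W\setminus W'$ and $a'\in W'\setminus W$, we have $|\pi-a|\le|\pi-a'|$ and $|\pi'-a'|\le|\pi'-a|$. If $a<a'$, these would give $\pi\le\pi'$. So $a\ge a'$, and consequently $|x-a|\le|x-a'|$. Thus her largest distance to $W$ is at most her largest distance to $W'$, and she does not gain.

**Approximation ratio.** Let $\mathbf y^\star$ be optimal, and apply Lemma 5 to the run on the median agents. Within a class, the cost under $\mathbf y^\star$ is a convex function of location. So at least half of the class pays at least as much as its median agent. If $n_s$ is the size of the class of $i_s$, this gives
$$\sum_s n_s\gamma_s\le2\,OPT.$$

Consider a class of size $n'$, and let $t$ index the last active turn that is not later than its own turn. Each member $i$ pays at most $c_i(\mathbf y^\star)+\delta_t$. Since $n'\le n_s$ for $s\le t$, and $t\le k$, inequality (1) gives
$$n'\delta_t\le2^{k-1}\sum_{s\le t}n_s\gamma_s\le2^k\,OPT.$$
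There are at most $2^k-1$ classes. Hence
$$sc(\mathbf y)\le\bigl(1+(2^k-1)2^k\bigr)OPT\le4^k\,OPT.\qquad∎$$
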